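# CONVERSE EXISTENCE THEOREMS FOR SYSTEMS OF VARIATIONAL INCLUSIONS OF ARBITRARY SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ map a real reflexive Banach space into its dual and be uniformly continuous on bounded sets. Consider the systems of variational inclusions formed by finitely many copies of $A$ and a maximal monotone coupling with bounded domain. We prove that all of them are approximately solvable if and only if $A$ is a limit, uniformly on bounded sets, of operators that are pseudomonotone in the sense of Brezis. Next, let $T$ be a continuous self-mapping of a Hilbert space that is bounded on bounded sets. We prove that all compositions of finite direct sums $T\oplus\dots\oplus T$ with contractions of bounded range have fixed points if and only if $T$ does not increase the Hausdorff measure of noncompactness. In both results sufficiency is classical and necessity is the contribution. In Hilbert spaces we also obtain criteria for linearly coupled and for cyclic systems. Examples show that in neither result can the number of copies be bounded in advance, and that the first fails for merely continuous operators.

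**Key Words and Phrases:** System of variational inclusions, pseudomonotone operator, maximal monotone operator, measure of noncompactness, fixed point, converse theorem.

**2020 Mathematics Subject Classification:** 47H05, 47H08, 47H10, 47J20, 47J22.

## 1. Introduction

Variational inequalities and inclusions describe equilibria in mechanics, economics and optimization. Models with several interacting parts lead to systems of them; see, e.g., [1, 11, 12]. Let $H$ be a real Hilbert space, let $B_1,B_2$ be single-valued operators, and let $F_1,F_2$ be maximal monotone. Recently, Ceng, Petruşel, Qin and Yao [8] studied the system of general variational inclusions (SGVI)

$$
\begin{cases}0\in\mu_2(B_2u+F_2v)+v-u,\\ 0\in\mu_1(B_1v+F_1u)+u-v,\end{cases}\tag{1.1}
$$

together with a common fixed-point problem and a variational inequality for an operator $A$. The operator $A$, which stands alone, is uniformly continuous and pseudomonotone in the sense of Karamardian. The operators $B_i$, which enter the system, are inverse-strongly monotone as in [9], with $\mu_i$ so small that $I-\mu_iB_i$ is nonexpansive. This contrast raises a basic question: *exactly which operators can be placed in a system of variational inclusions without destroying the existence of solutions?*

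Two classical theorems give sufficient conditions. The terminology is recalled in Section 2.

**Theorem 1.1** (Brezis [5], Browder [6]; see [23, Theorem 32.A]). *Let $X$ be a real reflexive Banach space, let $A:X\to X^*$ be bounded, continuous and B-pseudomonotone, and let $F:X\to2^{X^*}$ be maximal monotone with bounded domain. Then $0\in Au+Fu$ for some $u$.*

**Theorem 1.2** (Darbo [13], Sadovskii [22]; see [2]). *Let $G$ be a continuous self-mapping of a nonempty, bounded, closed and convex subset $C$ of a Banach space. If there is $\kappa<1$ with $\chi(G(S))\le\kappa\chi(S)$ for all $S\subset C$, then $G$ has a fixed point.*

Calvert and Webb [7] and Hess [16] studied the condition

$$
x_k\rightharpoonup x\quad\Longrightarrow\quad\liminf_{k\to\infty}\langle Ax_k,x_k-x\rangle\ge0,\tag{Q}
$$

often called (topological) quasimonotonicity. It is weaker than B-pseudomonotonicity and still yields approximate solutions.

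The closest converse results known to us concern other objects. Klee [19] and Lin and Sternfeld [20] characterized the convex *sets* on which every continuous, respectively Lipschitzian, self-mapping has a fixed point. John [17] characterized the operators whose *Minty* inequality is solvable on every compact convex set.

For a single inclusion, the converse of Theorem 1.1 is false, even with (Q) in place of B-pseudomonotonicity. We show that a converse appears when one passes to systems. Write $A^{\oplus n}(u_1,\dots,u_n)=(Au_1,\dots,Au_n)$ and consider

$$
0\in A^{\oplus n}\mathbf u+F\mathbf u,\qquad \mathbf u\in X^n,\tag{1.2}
$$

where $F$ is maximal monotone on $X^n$. We call a system *approximately solvable* if its right-hand side contains vectors of arbitrarily small norm as the unknowns vary. Our results are as follows.

- Let $X$ be reflexive and let $A$ be uniformly continuous on bounded sets. Then (1.2) is approximately solvable for all $n$ and all $F$ with bounded domain if and only if $A$ satisfies (Q) (Theorem 3.1). In Hilbert spaces it suffices to test systems coupled by a real matrix (Theorem 3.2).
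- Let $B:H\to H$ be continuous and bounded on bounded sets. Consider the cyclic versions of (1.1) of arbitrary length, with arbitrarily many copies of $B$, steps in $[0,\mu]$, and strongly monotone $F_i$ with bounded domains. They are all solvable if and only if $I-\mu B$ does not increase $\chi$. This follows from a converse of Theorem 1.2 for direct sums (Theorem 3.3).
- Systems (1.2) of a fixed size do not detect (Q), and uniform continuity cannot be weakened to continuity in Theorem 3.1 (Theorem 3.4).

The necessity proofs share one idea. When the condition fails, there are infinitely many separated states, each of which can be passed unchanged along a chain of inclusions. A long chain dilutes the influence of its input. The input may therefore be any Lipschitzian function of the mean state without destroying monotonicity or contractivity. Several such chains in parallel simulate a Lin–Sternfeld mapping, however the operator behaves away from those states.

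## 2. Preliminaries

Throughout, $X$ is a real reflexive Banach space and $H$ is a real Hilbert space, identified with its dual. Products carry the norm $(\sum_i\|u_i\|^2)^{1/2}$. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. For a nonempty closed convex set $C$, the normal cone operator is $\partial i_C$, and in $H$ the metric projection is $P_C$. An operator $A:X\to X^*$ is called

(a) *bounded* if it maps bounded sets to bounded sets;

(b) *B-pseudomonotone* (in the sense of Brezis) if $x_k\rightharpoonup x$ and $\limsup_k\langle Ax_k,x_k-x\rangle\le0$ imply $\liminf_k\langle Ax_k,x_k-v\rangle\ge\langle Ax,x-v\rangle$ for all $v$;

(c) *K-pseudomonotone* (in the sense of Karamardian) if $\langle Au,v-u\rangle\ge0$ implies $\langle Av,v-u\rangle\ge0$;

(d) *of type $(S_+)$* if $x_k\rightharpoonup x$ and $\limsup_k\langle Ax_k,x_k-x\rangle\le0$ imply $x_k\to x$.

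An operator that is uniformly continuous on bounded sets is bounded. A continuous operator of type $(S_+)$ is B-pseudomonotone.

If $F$ is maximal monotone on $H$, then $J^F=(I+F)^{-1}$ is everywhere defined and firmly nonexpansive, and its range is the domain of $F$. It is a contraction if $F$ is strongly monotone; see [3].

For a bounded set $S$, the Hausdorff measure $\chi(S)$ is the infimum of all $r>0$ such that finitely many balls of radius $r$ cover $S$. A bounded mapping $T:H\to H$ is *1-ball contractive* if $\chi(T(S))\le\chi(S)$ for every bounded $S$.

We use two elementary facts in $H$:

$$
\sum_{j=1}^m\langle d_j-d_{j-1},d_j\rangle\ge-\tfrac12\|d_0\|^2,\tag{2.1}
$$

$$
x_k\rightharpoonup x,\ \ \|x_k-x\|\to\alpha\quad\Longrightarrow\quad \alpha\le\liminf_k\|x_k-z\|\quad\forall z\in H.\tag{2.2}
$$

We also need the following known results.

**Proposition 2.1** (see [23, Chapter 32]). *There is a bounded continuous operator $\mathcal J:X\to X^*$ of type $(S_+)$, namely the duality mapping of a suitable equivalent norm.*

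**Proposition 2.2** (see [21, Theorems 1 and 3]). (i) *The sum of two maximal monotone operators on $X$ is maximal monotone if the domain of one meets the interior of the domain of the other.*

(ii) *Let $C\subset X$ be nonempty, closed and convex. If $G:C\to X^*$ is monotone and continuous on line segments, then $G+\partial i_C$ is maximal monotone.*

**Proposition 2.3** (see [20]). *Every noncompact closed convex subset $C$ of a Banach space admits a Lipschitzian mapping $U:C\to C$ with $\inf_{x\in C}\|Ux-x\|>0$.*

**Proposition 2.4** (Kirszbraun; see [15]). *A $\kappa$-Lipschitzian mapping from a subset of $H$ into $H$ has a $\kappa$-Lipschitzian extension to $H$.*

The next two lemmas are standard. We include their short proofs.

**Lemma 2.1.** *A bounded mapping $T:H\to H$ is 1-ball contractive if and only if $\beta\le\alpha$ whenever*

$$
x_k\rightharpoonup x,\qquad Tx_k\rightharpoonup y,\qquad\|x_k-x\|\to\alpha,\qquad\|Tx_k-y\|\to\beta.\tag{2.3}
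$$

*In this case every $T^{\oplus n}$ is 1-ball contractive.*

*Proof.* For a nonempty bounded set $S$, the number $\chi(S)$ is the supremum of the limits $\lim_k\|x_k-x\|$ with $x_k\in S$ and $x_k\rightharpoonup x$. Indeed, each such limit is at most $\chi(S)$ by (2.2). Conversely, if $r<\chi(S)$, we can choose $x_k\in S$ at distance greater than $r$ from $\operatorname{span}\{x_i:i<k\}$. A weak cluster point $x$ lies in the closed span of the sequence, so $\liminf_k\|x_k-x\|\ge r$.

If $T$ is 1-ball contractive, then (2.3) gives $\beta\le\chi(\{Tx_k\})\le\chi(\{x_k\})\le\alpha$. The converse follows from the formula for $\chi$ by passing to subsequences. For $T^{\oplus n}$, pass to a subsequence along which (2.3) holds in every component, and add the squared inequalities. □

**Lemma 2.2.** *A nonempty strongly monotone subset $\Gamma$ of $H\times H$ with bounded domain has a maximal monotone extension that is strongly monotone and has bounded domain.*

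*Proof.* Take $\varepsilon>0$ such that $\Gamma-\varepsilon I$ is monotone, and a maximal monotone extension $\Gamma'$ of $\Gamma-\varepsilon I$. Let $D$ be a closed ball whose interior contains the domain of $\Gamma$. By Proposition 2.2(i), $\Gamma'+\partial i_D+\varepsilon I$ has the required properties. □

## 3. Main Results

In this section $e_0,e_1,\dots$ are the unit vectors of $\ell_2$, $|\cdot|$ is the $\ell_2$-norm, and

$$
\Sigma=\Big\{t=(t_k)_{k\ge0}:\ t_k\ge0,\ \sum_kt_k\le1\Big\}.
$$

This set is closed, convex and noncompact in $\ell_2$, with diameter at most $2$. It is weak\* compact in $\ell_1=c_0^*$.

The first lemma writes a Lin–Sternfeld mapping as an average of mappings, most of which take a unit vector as their value at any given point. Averaging away a few uncontrolled values is an idea borrowed from the complexity theory of Nash equilibria [10, 14].

**Lemma 3.1.** *There exist $q\in\mathbb N$, $\eta>0$, $L\ge1$ and mappings $\Theta_1,\dots,\Theta_q:\Sigma\to\Sigma$ with the following properties.*

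(i) *$\|\Theta_ls-\Theta_lt\|_1\le L|s-t|$ for all $s,t\in\Sigma$ and all $l$.*

(ii) *For any $z_1,\dots,z_q\in\Sigma$ with mean $\bar z$, there are $l$ and $k$ such that $\Theta_l\bar z=e_k$ and $|z_l-e_k|>\eta$.*

*Proof.* Write $t'=t-t_0e_0$ and $\Sigma'=\{t':t\in\Sigma\}$. Proposition 2.3 gives $\eta>0$ and a mapping $U_0:\Sigma'\to\Sigma'$, Lipschitzian in $\ell_2$, with $|U_0t-t|\ge3\eta$ for all $t\in\Sigma'$. For $t\in\Sigma$ define

$$
(Ut)_k=\max\{(U_0t')_k-\eta^2,0\}\quad(k\ge1),\qquad (Ut)_0=1-\sum_{k\ge1}(Ut)_k .
$$

Then $Ut$ is a probability vector with at most $\nu=\lceil\eta^{-2}\rceil+1$ nonzero entries. Hence

$$
\|Us-Ut\|_1\le2\sqrt{2\nu}\,|U_0s'-U_0t'|.
$$

Moreover, $|(Ut)'-U_0t'|^2\le\eta^2\sum_k(U_0t')_k\le\eta^2$, so

$$
|Ut-t|\ge|(Ut)'-t'|\ge2\eta\qquad\forall t\in\Sigma.\tag{3.1}
$$

Fix an integer $q>2\nu/\eta$. Divide $[0,1]$ into consecutive intervals $I_0(t),I_1(t),\dots$ of lengths $(Ut)_0,(Ut)_1,\dots$, and set

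$$
(\Theta_lt)_k=q\cdot\operatorname{length}\Big(I_k(t)\cap\big[\tfrac{l-1}q,\tfrac lq\big]\Big).
$$

Each $\Theta_lt$ is a probability vector whose support lies in that of $Ut$, and $\frac1q\sum_l\Theta_lt=Ut$. Corresponding endpoints of $I_k(s)$ and $I_k(t)$ differ by at most $\|Us-Ut\|_1$. Thus $\|\Theta_ls-\Theta_lt\|_1\le4\nu q\|Us-Ut\|_1$, which proves (i).

At most $\nu$ points of $(0,1)$ are endpoints of the intervals $I_k(t)$. So $\Theta_lt$ is one of the vectors $e_k$ for all but at most $\nu$ indices $l$. If (ii) failed, we would have

$$
|\bar z-U\bar z|\le\frac1q\sum_l|z_l-\Theta_l\bar z|\le\eta+\frac{2\nu}q<2\eta,
$$

contrary to (3.1). □

From now on $q,\eta,L$ and $\Theta_l$ are fixed. Given $b\ge1$ and $r\in(0,1)$, we call $(t,a)\in\Sigma\times\ell_\infty$ a *$(b,r)$-admissible pair* if

$$
\|a\|_\infty\le b,\qquad\text{and}\qquad\|a+e_k\|_\infty\le\tfrac18\ \text{ whenever }t_k\ge1-r.
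$$

We put

$$
K=\frac{2b+1}{r^2},\qquad\rho=\min\Big\{\eta,\frac1{16K}\Big\}.\tag{3.2}
$$

It is essential that these constants do not depend on the length $m$ of the chains below.

**Lemma 3.2.** *Let $(t^{lj},a^{lj})$, $1\le l\le q$, $1\le j\le m$, be $(b,r)$-admissible pairs, and let $\bar t$ be the mean of these $qm$ vectors $t^{lj}$. Let $t^{l0}\in\ell_2$ satisfy $|t^{l0}-\Theta_l\bar t|\le\rho$ for all $l$. Then there are $l$, $j\ge1$ and $k$ such that*

$$
\big\langle a^{lj}+\tfrac12t^{lj}+K(t^{lj}-t^{l,j-1}),\ t^{lj}-e_k\big\rangle>\frac\rho{16}.\tag{3.3}
$$

*Proof.* Suppose that (3.3) never holds. Apply Lemma 3.1(ii) to $z_l=\frac1m\sum_{j=1}^mt^{lj}$, and fix the resulting $l$ and $k$. We show by induction that $|t^{lj}-e_k|\le\rho$ for $0\le j\le m$. This holds for $j=0$ because $\Theta_l\bar t=e_k$.

Assume it for $j-1$, and put $d=t^{lj}-e_k$ and $\theta=1-t^{lj}_k\in[0,1]$. Then $\theta\le|d|\le\|d\|_1\le2\theta$, and

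$$
\langle t^{lj},d\rangle=|d|^2-\theta\ge-\theta,\qquad\langle t^{lj}-t^{l,j-1},d\rangle\ge|d|^2-\rho|d|\ge\theta^2-2\rho\theta .
$$

Since $2K\rho\le\frac18$, the failure of (3.3) gives

$$
\langle a^{lj},d\rangle+K\theta^2-\tfrac58\theta\le\frac\rho{16}.\tag{3.4}
$$

From $\langle a^{lj},d\rangle\ge-2b$ we get $K\theta^2\le2b+1$, that is, $\theta\le r$. Admissibility now yields

$$
\langle a^{lj},d\rangle\ge\theta-\tfrac18\|d\|_1\ge\tfrac34\theta.
$$

By (3.4), $\theta\le\rho/2$, and hence $|d|\le\rho$. This completes the induction.

It follows that $|z_l-e_k|\le\rho\le\eta$, contrary to the choice of $l$ and $k$. □

**Lemma 3.3.** *Let $A:X\to X^*$ be uniformly continuous on bounded sets and fail* (Q). *After multiplying $A$ by a positive constant, one can find $x\in X$, $y\in X^*$ and a weakly null sequence $(p_k)_{k\ge0}$ such that $g_k=A(x+p_k)-y$ satisfy*

$$
\sum_{k,i}|\langle g_k,p_i\rangle+\delta_{ki}|\le\frac1{16}.\tag{3.5}
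$$

*Put $Vt=\sum_kt_kp_k$ for $t\in\ell_1$, and $a(t)=\big(\langle A(x+Vt)-y,p_i\rangle\big)_{i\ge0}$. There are $b,r$ such that $(t,a(t))$ is $(b,r)$-admissible for all $t\in\Sigma$. If $X$ is a Hilbert space, the $p_k$ can be taken orthogonal and of equal norm.*

*Proof.* After scaling $A$, there are $x$ and $p_k\rightharpoonup0$ with $\langle A(x+p_k),p_k\rangle\to-1$.

In the Hilbert case we may assume $\|p_k\|\to\sigma$, and $\sigma>0$ because $A$ is bounded. Orthogonalizing a sufficiently sparse subsequence gives orthogonal vectors of norm $\sigma$ whose distances from that subsequence tend to zero. By uniform continuity, they may replace the $p_k$.

By reflexivity, we may assume $A(x+p_k)\rightharpoonup y$. Then $g_k\rightharpoonup0$, $p_k\rightharpoonup0$ and $\langle g_k,p_k\rangle\to-1$. An inductive choice of a subsequence gives (3.5).

The mapping $a:(\Sigma,\|\cdot\|_1)\to\ell_\infty$ is bounded and uniformly continuous, and $\|a(e_k)+e_k\|_\infty\le\frac1{16}$ by (3.5). Since $t_k\ge1-r$ implies $\|t-e_k\|_1\le2r$, admissibility holds for large $b$ and small $r$. □

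**Theorem 3.1.** *Let $X$ be a real reflexive Banach space, and let $A:X\to X^*$ be uniformly continuous on bounded sets. The following are equivalent.*

(a) *$A$ satisfies* (Q).

(b) *$A$ is a limit, uniformly on bounded sets, of B-pseudomonotone operators.*

(c) *For every $n$ and every maximal monotone operator $F$ on $X^n$ with bounded domain, system* (1.2) *is approximately solvable.*

*Proof.* We begin with the classical implications. Under (a), the operator $A+\varepsilon\mathcal J$ is bounded, continuous and of type $(S_+)$ for each $\varepsilon>0$. This gives (b).

A B-pseudomonotone operator satisfies (Q): otherwise, apply the definition with $v=x$ along a subsequence with negative limit. Condition (Q) is preserved by uniform convergence on bounded sets, so (b) implies (a).

Under (a), the operator $A^{\oplus n}$ also satisfies (Q). Take $\mathcal J$ on $X^n$. Theorem 1.1 solves $0\in A^{\oplus n}\mathbf u+\varepsilon\mathcal J\mathbf u+F\mathbf u$ for each $\varepsilon>0$. Since $\mathcal J$ is bounded on the domain of $F$, (c) follows.

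It remains to prove that (c) implies (a). Suppose that (Q) fails. Statement (c) is unchanged when $A$ is multiplied by a positive constant, so we may use the objects of Lemma 3.3 and the constants (3.2). We construct a system that is not approximately solvable in three steps.

**Claim 1.** *The set $C=x+V(\Sigma)$ is bounded, closed and convex. There is a bounded linear operator $W:\ell_1\to X^*$ with*

$$
\langle Wf,Vt\rangle=\sum_kf_kt_k\qquad\forall f,t\in\ell_1.\tag{3.6}
$$

Since $p_k\rightharpoonup0$, the operator $V$ is weak\*-to-weak continuous. So $C$ is convex and weakly compact.

By (3.5), the matrix $\Gamma=(-\langle g_k,p_i\rangle)_{k,i}$ is invertible in the Banach algebra of matrices with bounded absolute row sums. The functionals $p_k^*=-\sum_i(\Gamma^{-1})_{ki}g_i$ form a bounded sequence with $\langle p_k^*,p_i\rangle=\delta_{ki}$. Then $Wf=\sum_kf_kp_k^*$ satisfies (3.6). In particular, $V$ is injective.

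Now fix an integer $m\ge KL^2$ and let $n=qm$. Write the points of $C^n$ as $\mathbf u=(u_{lj})$, where $u_{lj}=x+Vt^{lj}$ and $t^{lj}\in\Sigma$. Let $\bar t$ be the mean of the $t^{lj}$, put $t^{l0}=\Theta_l\bar t$, and define

$$
(G\mathbf u)_{lj}=W\Big(\tfrac12t^{lj}+K(t^{lj}-t^{l,j-1})\Big)-y,\qquad F=G+\partial i_{C^n}.
$$

**Claim 2.** *The operator $F$ is maximal monotone and has bounded domain.*

Let $\Delta$ denote the difference of the values at two points of $C^n$. By Lemma 3.1(i) and convexity,

$$
\sum_l|\Delta t^{l0}|^2\le qL^2|\Delta\bar t|^2\le\frac{L^2}m\sum_{l}\sum_{j=1}^m|\Delta t^{lj}|^2 .
$$

Together with (3.6) and (2.1), this gives

$$
\langle\Delta(G\mathbf u),\Delta\mathbf u\rangle\ge\Big(\frac12-\frac{KL^2}{2m}\Big)\sum_{l}\sum_{j=1}^m|\Delta t^{lj}|^2\ge0 .
$$

Along a segment in $C^n$, all $t^{lj}$, including $t^{l0}$, vary continuously in $\ell_1$. Thus $G$ is continuous on segments, and Proposition 2.2(ii) applies.

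**Claim 3.** *Every $\mathbf w\in A^{\oplus n}\mathbf u+F\mathbf u$ satisfies $\|\mathbf w\|\ge\rho/(16\operatorname{diam}C)$.*

Apply Lemma 3.2 with $a^{lj}=a(t^{lj})$, and take $l,j,k$ as in (3.3). Since $x+p_k\in C$, the definition of the normal cone and (3.6) yield

$$
\langle w_{lj},u_{lj}-x-p_k\rangle\ge\big\langle Au_{lj}+(G\mathbf u)_{lj},V(t^{lj}-e_k)\big\rangle>\frac\rho{16}.
$$

This proves Claim 3, so (c) fails. □

**Remark 3.1.** Consider any class of operators on reflexive spaces that are uniformly continuous on bounded sets. Suppose that the class is closed under finite direct sums and that the conclusion of Theorem 1.1 holds for its members, even approximately. By Theorem 3.1, every member is a limit, uniformly on bounded sets, of B-pseudomonotone operators. In this sense Theorem 1.1 cannot be improved.

In Hilbert spaces, each multi-valued term can be made to depend on one unknown only, as in (1.1).

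**Theorem 3.2.** *Let $A:H\to H$ be uniformly continuous on bounded sets. Consider all systems*

$$
0\in Au_i+F_iu_i+\sum_{j=1}^nm_{ij}u_j,\qquad i=1,\dots,n,\tag{3.7}
$$

*where $n\ge1$, the real matrix $M=(m_{ij})$ has positive definite symmetric part, and each $F_i$ is maximal monotone on $H$ with bounded domain. If $A$ satisfies* (Q), *all these systems have solutions. If $A$ fails* (Q), *one of them is not even approximately solvable.*

*Proof.* Under (Q), the operator $A^{\oplus n}+M$ on $H^n$ is bounded, continuous and of type $(S_+)$. Theorem 1.1 applies with $F=F_1\times\dots\times F_n$.

Suppose that (Q) fails, and use Lemma 3.3 with orthogonal $p_k$ of norm $\sigma$. The family (3.7) is preserved by positive scalings, by a common translation of the unknowns, and by the addition of constants. We may therefore replace $A$ by $u\mapsto\sigma(A(x+\sigma u)-y)$. Thus we assume that $x=y=0$ and that $p_k=e_k$ span a copy of $\ell_2$ in $H$.

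Extend $\Theta_l$ to $H$ as $\Theta_lP_\Sigma$. By the contraction principle,

$$
\Psi_l=\Big(I+\frac1{2L}\Theta_l\Big)^{-1}
$$

is everywhere defined and Lipschitzian. Moreover, $\Psi_l-\frac23I$ is monotone, because $\|h\|\le\frac12\|z\|$ implies

$$
\big\langle z-\tfrac23(z+h),z+h\big\rangle=\tfrac13\big(\|z\|^2-\langle z,h\rangle-2\|h\|^2\big)\ge0.
$$

Let $D$ be the closed ball of radius $2$ about $0$, and let $b'=\sup_{u\in D}\|Au\|$. Choose $\Lambda$ and then an integer $m$ with

$$
\Lambda>\max\{24KL^2,\ 3L(b'+1)/\rho\},\qquad m>8KL^2+\Lambda .
$$

The unknowns are $u_{lj}$ and $v_l$, for $1\le l\le q$ and $1\le j\le m$. Let $\bar u$ be the mean of the $u_{lj}$, and abbreviate $u_{l0}=2L(v_l-\bar u)$. Consider

$$
\begin{cases}
0\in Au_{lj}+\partial i_\Sigma(u_{lj})+\frac12u_{lj}+K(u_{lj}-u_{l,j-1}),\\[2pt]
0\in Av_l+\big[\partial i_D+\Lambda(\Psi_l-\frac23I)\big]v_l+\Lambda(\frac23v_l-\bar u).
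\end{cases}\tag{3.8}
$$

**Claim 1.** *System* (3.8) *has the form* (3.7).

The multi-valued terms are maximal monotone by Proposition 2.2(ii), and their domains are bounded. Evaluate the quadratic form of the linear terms on real numbers $u_{lj},v_l$. By (2.1), it is at least

$$
\tfrac12\sum_{l,j}u_{lj}^2+\sum_l\Big[\Lambda\big(\tfrac23v_l^2-v_l\bar u\big)-2KL^2(v_l-\bar u)^2\Big].
$$

Since $q\bar u^2\le\frac1m\sum_{l,j}u_{lj}^2$, this is at least

$$
\Big(\frac12-\frac{8KL^2+\Lambda}{2m}\Big)\sum_{l,j}u_{lj}^2+\Big(\frac\Lambda6-4KL^2\Big)\sum_lv_l^2 .
$$

Both coefficients are positive.

**Claim 2.** *System* (3.8) *is not approximately solvable.*

Suppose that its right-hand side contains a vector of norm $\varepsilon\le1$. Then $\bar u\in\Sigma$. The point $v_l^*=\bar u+\frac1{2L}\Theta_l\bar u$ lies in $D$ and satisfies $\Psi_lv_l^*=\bar u$. Pairing the second line of (3.8) with $v_l-v_l^*$ gives $\frac23\Lambda\|v_l-v_l^*\|\le b'+1$. Hence

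$$
\|u_{l0}-\Theta_l\bar u\|=2L\|v_l-v_l^*\|\le\rho .
$$

Apply Lemma 3.2 with $t^{lj}=u_{lj}$ and $a^{lj}=a(u_{lj})$, and with $t^{l0}$ the orthogonal projection of $u_{l0}$ onto $\ell_2$. For the resulting $l,j,k$, pairing the first line of (3.8) with $u_{lj}-e_k$ gives $2\varepsilon>\rho/16$. □

A sum of a K-pseudomonotone operator and a monotone one need not be K-pseudomonotone. Nevertheless, operators of the kind used in the variational inequality of [8] pass the test.

**Corollary 3.1.** *Let $A:H\to H$ be K-pseudomonotone and uniformly continuous on bounded sets. Then $A$ satisfies* (Q), *so all the systems in Theorem 3.2 have solutions.*

*Proof.* Otherwise, put $x_k=x+p_k$ as in Lemma 3.3. For distinct large $i$ and $k$,

$$
\langle Ax_k,x_i-x_k\rangle\ge\tfrac{15}{16}+\langle y,p_i-p_k\rangle>0.
$$

K-pseudomonotonicity gives $\langle Ax_i,x_i-x_k\rangle\ge0$. This contradicts the displayed inequality with $i$ and $k$ interchanged. □

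Next we turn to the cyclic structure of (1.1). For $n,s\ge1$, consider the system

$$
0\in\mu_iB^{\oplus n}\mathbf u_{i-1}+F_i\mathbf u_i+\mathbf u_i-\mathbf u_{i-1}\quad(i=1,\dots,s),\qquad\mathbf u_0=\mathbf u_s,\tag{3.9}
$$

with unknowns in $H^n$. For $n=1$ and $s=2$ it is (1.1) with $B_1=B_2=B$, after the factors $\mu_i$ are absorbed into the $F_i$.

**Theorem 3.3.** *Let $B:H\to H$ be continuous and bounded, let $\mu>0$, and put $T=I-\mu B$. The following are equivalent.*

(a) *$T$ is 1-ball contractive.*

(b) *For every $n$ and every contraction $N:H^n\to H^n$ with bounded range, $N\circ T^{\oplus n}$ has a fixed point.*

(c) *System* (3.9) *has a solution for all $n,s\ge1$, all $\mu_i\in[0,\mu]$, and all maximal monotone operators $F_i$ on $H^n$ that are strongly monotone and have bounded domains.*

*Proof.* **Claim 1.** (a) *implies* (c).

The solutions of (3.9) correspond to the fixed points of

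$$
G=J^{F_s}(I-\mu_sB^{\oplus n})\cdots J^{F_1}(I-\mu_1B^{\oplus n}).
$$

Each $I-\mu_iB^{\oplus n}$ is a convex combination of $I$ and $T^{\oplus n}$. It is 1-ball contractive by Lemma 2.1 and the subadditivity of $\chi$. Each $J^{F_i}$ is a contraction with bounded range. So Theorem 1.2 applies to $G$ on a closed ball containing its range.

**Claim 2.** (c) *implies* (b).

We realize $N$ by a product of resolvents on $H^{2n}$, using a variant of the motion in doubled dimension from [4]. Let $\kappa<1$ be a Lipschitz constant of $N$, and let $D$ be a closed ball containing $T^{\oplus n}(N(H^n))$. Put $h=\pi/(2\nu)$ and $\sigma=\cos^2h$, where $\nu\ge2$ is so large that $\sigma^{2\nu+1}\ge\kappa$. Then $\tilde N=\sigma^{-2\nu-1}N$ is nonexpansive. For $y\in D$ and $0\le i\le\nu$, define

$$
\phi_i(y)=\big(\cos(ih)\,y,\ \sin(ih)\,\tilde Ny\big),\qquad\phi_{\nu+i}(y)=\big(\sin(ih)\,\tilde Ny,\ \cos(ih)\,\tilde Ny\big).
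$$

Let $\Delta$ denote differences at two points of $D$. For $1\le i\le\nu$, the addition formulas give

$$
\langle\Delta\phi_{i-1},\Delta\phi_i\rangle-\cos h\,\|\Delta\phi_i\|^2=\sin h\,\cos(ih)\sin(ih)\big(\|\Delta y\|^2-\|\Delta(\tilde Ny)\|^2\big)\ge0 .
$$

For $\nu<i\le2\nu$ the left-hand side vanishes. Thus $w_i=\sigma^{i+1}\phi_i$ satisfy

$$
\langle\Delta w_{i-1}-\Delta w_i,\Delta w_i\rangle\ge\Big(\frac1{\cos h}-1\Big)\|\Delta w_i\|^2,\qquad1\le i\le2\nu .
$$

By Lemma 2.2, the set $\{(w_i(y),w_{i-1}(y)-w_i(y)):y\in D\}$ extends to an operator $F_{i+1}$ of the kind allowed in (c). By construction, $J^{F_{i+1}}w_{i-1}(y)=w_i(y)$.

Put $F_1=(\sigma^{-1}-1)I+\partial i_{\sigma D\times\{0\}}$, so that $J^{F_1}(y,y')=w_0(P_Dy)$. Take $s=2\nu+1$, $\mu_1=\mu$, and $\mu_i=0$ for $i\ge2$. Since $w_{2\nu}(y)=(Ny,0)$, a solution $\mathbf u_0=(z,z')$ of (3.9) in $H^{2n}$ satisfies $z=NP_DT^{\oplus n}z$. Then $z$ lies in the range of $N$, so $T^{\oplus n}z\in D$ and $z=NT^{\oplus n}z$.

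**Claim 3.** (b) *implies* (a).

If (a) fails, Lemma 2.1 gives a sequence satisfying (2.3) with $\beta>\alpha$. Here $\alpha>0$ by the continuity of $T$. Fix $\kappa\in(\alpha/\beta,1)$.

Pass to a subsequence $(x_k)_{k\ge0}$ along which the Gram matrices of $(x_k-x)$ and $(Tx_k-y)$ differ from $\alpha^2I$ and $\beta^2I$ by matrices whose entries have a sufficiently small absolute sum. Then

$$
\|x_k-x_i\|\le\kappa\|Tx_k-Tx_i\|\qquad\forall k,i.
$$

Also, $Et=x+\sum_kt_k(x_k-x)$ is an affine bi-Lipschitzian mapping of $(\Sigma,|\cdot|)$ onto a bounded closed convex set $C$. Let $L'$ be a common Lipschitz constant of the mappings $\hat\Theta_l=E\Theta_lE^{-1}:C\to C$. Proposition 2.4, followed by $P_C$, gives a $\kappa$-Lipschitzian mapping $R:H\to C$ with $RTx_k=x_k$ for all $k$.

Choose $m$ with $\kappa^2(1+L'^2/m)<1$, let $n=qm$, and define $N:H^n\to C^n$ by

$$
(N\mathbf y)_{l1}=\hat\Theta_l\Big(\frac1{qm}\sum_{l',j}Ry_{l'j}\Big),\qquad(N\mathbf y)_{lj}=Ry_{l,j-1}\quad(2\le j\le m).
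$$

Then $\|N\mathbf y-N\mathbf y'\|^2\le\kappa^2(1+L'^2/m)\|\mathbf y-\mathbf y'\|^2$. So $N$ is a contraction with bounded range.

Suppose that $\mathbf u=NT^{\oplus n}\mathbf u$, and put

$$
z_l=E^{-1}\Big(\frac1m\sum_{j=1}^mRTu_{lj}\Big)\in\Sigma .
$$

By Lemma 3.1(ii), there are $l,k$ with $\Theta_l\bar z=e_k$ and $z_l\ne e_k$. On the other hand, $u_{l1}=E\Theta_l\bar z=x_k$. The relation $u_{lj}=RTu_{l,j-1}$ then gives $u_{lj}=x_k$ for all $j$. Hence $z_l=e_k$, a contradiction. Thus (b) fails. □

For $\mu>0$, the mapping $I-\mu B$ is nonexpansive exactly when $B$ is $\frac\mu2$-inverse-strongly monotone. Theorem 3.3 therefore shows that the hypothesis of [8, 9] is necessary up to compactness when all the systems (3.9) are to be solvable. We make no such claim for the two-step system (1.1) alone.

Finally, we examine the limits of these results.

**Theorem 3.4.** *Let $H=\ell_2$.*

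(i) *For every $n_0$ there is a Lipschitzian mapping $T$ that is not 1-ball contractive and for which $A=I-T$ fails* (Q), *with the following property. For all $n\le n_0$, the mapping $N\circ T^{\oplus n}$ has a fixed point for every nonexpansive $N:H^n\to H^n$, and* (1.2) *has a solution for every maximal monotone $F$.*

(ii) *There is a Lipschitzian operator $A$ that is not B-pseudomonotone, for which* (1.2) *has a solution for all $n$ and all maximal monotone $F$.*

(iii) *There is a bounded continuous operator $A$ failing* (Q), *for which* (1.2) *is approximately solvable for all $n$ and all maximal monotone $F$.*

*Proof.* If $N$ is continuous and $S$ is continuous with bounded finite-dimensional range, then $N\circ S$ has a fixed point, by Brouwer's theorem applied to $S\circ N$. We use this repeatedly.

(i) and (ii). For $k\ge1$ put $\psi_k(x)=\max\{0,1-4\|x-e_k\|\}$. These functions have disjoint supports. For $\gamma\ge0$ define the Lipschitzian mapping

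$$
Tx=\sum_{k\ge1}\psi_k(x)\big((1+\gamma)e_k+e_0\big).
$$

Then $A=I-T$ satisfies $A0=0$ and $Ae_k=-\gamma e_k-e_0$ for $k\ge1$. If $\gamma>0$, the sequence $(e_k)$ shows that $A$ fails (Q) and that $T$ is not 1-ball contractive. If $\gamma=0$, the same sequence with $v=-e_0$ shows that $A$ is not B-pseudomonotone.

System (1.2) is equivalent to $\mathbf u=J^FT^{\oplus n}\mathbf u$. It therefore suffices to prove that $N\circ T^{\oplus n}$ has a fixed point whenever $N$ is nonexpansive and $\gamma\le1/(6n)$.

Suppose that it has none. Let $T_\nu$ be the partial sum over $k\le\nu$. Choose $\mathbf u^\nu$ and $\mathbf y^\nu$ with $\mathbf u^\nu=N\mathbf y^\nu$ and $\mathbf y^\nu=T_\nu^{\oplus n}\mathbf u^\nu$. Since $\mathbf u^\nu$ is not a fixed point of $N\circ T^{\oplus n}$, some component $i$ has $\psi_k(u_i^\nu)>0$ for some $k>\nu$. For this component $y_i^\nu=0$.

Pass to a subsequence along which $i$ is constant, $\mathbf u^\nu\rightharpoonup\mathbf u$, $\mathbf y^\nu\rightharpoonup\mathbf y$, and the limits

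$$
\alpha_j=\lim_\nu\|u_j^\nu-u_j\|,\qquad\beta_j=\lim_\nu\|y_j^\nu-y_j\|
$$

exist. By (2.2) with $z=N\mathbf y$, we have $\sum_j\alpha_j^2\le\sum_j\beta_j^2$.

Whenever $\psi_k(x)>0$, we have $\langle x,e_k\rangle\ge\max\{\frac34,\psi_k(x)\}$. Also, $\alpha_j\ge\limsup_\nu\langle u_j^\nu,e_{k_\nu}\rangle$ whenever $k_\nu\to\infty$. Hence $\alpha_i\ge\frac34$, while $\beta_i=0$.

If $\beta_j>0$, then along a further subsequence $y_j^\nu=\lambda_\nu((1+\gamma)e_{k_\nu}+e_0)$, where $k_\nu\to\infty$ and $\lambda_\nu=\psi_{k_\nu}(u^\nu_j)\to\lambda>0$. Thus $\beta_j=(1+\gamma)\lambda$ and $\lambda\le\min\{1,\alpha_j\}$. So in all cases $\beta_j^2-\alpha_j^2\le3\gamma$. Consequently,

$$
0\le\sum_j(\beta_j^2-\alpha_j^2)\le3\gamma n-\frac9{16}<0,
$$

a contradiction.

(iii) Let $r_1=\frac14$ and $r_{k+1}=r_k^{k+1}$, and define

$$
Tx=2\sum_{k\ge1}\max\{0,1-\|x-e_k\|/r_k\}\,e_k,\qquad A=I-T .
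$$

Then $A$ is bounded and continuous. It fails (Q) because $\langle Ae_k,e_k\rangle=-1$ for $k\ge1$. The partial sum $T_\nu$ over $k\le\nu$ is $(4/r_\nu)$-Lipschitzian.

Fix $n$ and $F$. Put $\delta_0=r_{\nu+1}$ and $\delta_{s+1}=3\sqrt{n\delta_s}$. These numbers increase, and

$$
\delta_{n+1}\le9n\,r_\nu^{(\nu+1)2^{-n-1}}=o(r_\nu)\qquad(\nu\to\infty).
$$

Take $\nu$ so large that $\delta_{n+1}<\frac14$, and choose $\mathbf u=J^FT_\nu^{\oplus n}\mathbf u$. Let $d_i$ be the distance from $u_i$ to $\{e_k:k>\nu\}$. For some $s\in\{0,\dots,n\}$, no $d_i$ lies in $(\delta_s,\delta_{s+1}]$. Put $\mathcal I=\{i:d_i\le\delta_s\}$. For $i\in\mathcal I$, let $e_{k(i)}$ be the point at which the distance $d_i$ is attained, and note that $T_\nu u_i=0$.

Define $(S\mathbf z)_i$ to be the $k(i)$-th term of $Tz_i$ if $i\in\mathcal I$, and the constant $T_\nu u_i$ otherwise. Choose $\mathbf z=J^FS\mathbf z$. If $i\in\mathcal I$ and $(S\mathbf z)_i\ne0$, then $\|z_i-u_i\|\le2\delta_s$. Firm nonexpansiveness gives

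$$
\|\mathbf z-\mathbf u\|^2\le\sum_{i\in\mathcal I}\langle(S\mathbf z)_i,z_i-u_i\rangle\le4n\delta_s=\big(\tfrac23\delta_{s+1}\big)^2 .
$$

For $i\in\mathcal I$, the point $z_i$ is within $\frac12$ of $e_{k(i)}$, so $Tz_i=(S\mathbf z)_i$. For $i\notin\mathcal I$, the distance from $z_i$ to $\{e_k:k>\nu\}$ exceeds $\delta_{s+1}/3\ge r_{\nu+1}$. Hence $Tz_i=T_\nu z_i$ and

$$
\|Tz_i-(S\mathbf z)_i\|\le4\delta_{n+1}/r_\nu .
$$

The vector $S\mathbf z-T^{\oplus n}\mathbf z$ belongs to $A^{\oplus n}\mathbf z+F\mathbf z$, and its norm tends to zero as $\nu\to\infty$. □

**Remark 3.2.** The word "approximately" cannot be removed from Theorem 3.1(c). Let $S$ be the right shift on $\ell_2$. The Kakutani-type mapping [18] $Tx=Sx+(1-\|x\|)e_0$ sends the closed unit ball $D$ into itself and has no fixed point. So $0\in(I-T)u+\partial i_D(u)$ has no solution. Yet $I-T$ satisfies (Q), being the sum of a monotone operator and a bounded operator with one-dimensional range.

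Together with Theorem 3.4(ii), this shows that, for operators uniformly continuous on bounded sets, exact solvability of all systems (1.2) with bounded domains lies strictly between B-pseudomonotonicity and (Q). We do not have an intrinsic description of this intermediate class.

## References

[1] H. Attouch, L.M. Briceño-Arias, P.L. Combettes, *A parallel splitting method for coupled monotone inclusions*, SIAM J. Control Optim., **48**(2010), 3246-3270.

[2] J.M. Ayerbe Toledano, T. Domínguez Benavides, G. López Acedo, *Measures of Noncompactness in Metric Fixed Point Theory*, Birkhäuser, Basel, 1997.

[3] H.H. Bauschke, P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[4] K. Bezdek, R. Connelly, *Pushing disks apart – the Kneser-Poulsen conjecture in the plane*, J. Reine Angew. Math., **553**(2002), 221-236.

[5] H. Brezis, *Équations et inéquations non linéaires dans les espaces vectoriels en dualité*, Ann. Inst. Fourier, **18**(1968), 115-175.

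[6] F.E. Browder, *Nonlinear maximal monotone operators in Banach space*, Math. Ann., **175**(1968), 89-113.

[7] B. Calvert, J.R.L. Webb, *An existence theorem for quasimonotone operators*, Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur., **50**(1971), 362-368.

[8] L.C. Ceng, A. Petruşel, X. Qin, J.C. Yao, *Modified subgradient extragradient rule for variational inclusions systems and countable pseudocontractions*, Fixed Point Theory, **26**(2025), 441-464.

[9] L.C. Ceng, M. Postolache, Y. Yao, *Iterative algorithms for a system of variational inclusions in Banach spaces*, Symmetry, **11**(2019), Article ID 811.

[10] X. Chen, X. Deng, S.-H. Teng, *Settling the complexity of computing two-player Nash equilibria*, J. ACM, **56**(2009), Article 14.

[11] P.L. Combettes, *Systems of structured monotone inclusions: duality, algorithms, and applications*, SIAM J. Optim., **23**(2013), 2420-2447.

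[12] N. Costea, *Coupled systems of nonlinear variational inequalities and applications*, arXiv:2207.07082.

[13] G. Darbo, *Punti uniti in trasformazioni a codominio non compatto*, Rend. Sem. Mat. Univ. Padova, **24**(1955), 84-92.

[14] C. Daskalakis, P.W. Goldberg, C.H. Papadimitriou, *The complexity of computing a Nash equilibrium*, SIAM J. Comput., **39**(2009), 195-259.

[15] K. Goebel, W.A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge Univ. Press, Cambridge, 1990.

[16] P. Hess, *On nonlinear mappings of monotone type homotopic to odd operators*, J. Funct. Anal., **11**(1972), 138-167.

[17] R. John, *A note on Minty variational inequalities and generalized monotonicity*, in: Generalized Convexity and Generalized Monotonicity, Lecture Notes in Econom. and Math. Systems, vol. 502, Springer, Berlin, 2001, 240-246.

[18] S. Kakutani, *Topological properties of the unit sphere of a Hilbert space*, Proc. Imp. Acad. Tokyo, **19**(1943), 269-271.

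[19] V.L. Klee, *Some topological properties of convex sets*, Trans. Amer. Math. Soc., **78**(1955), 30-45.

[20] P.K. Lin, Y. Sternfeld, *Convex sets with the Lipschitz fixed point property are compact*, Proc. Amer. Math. Soc., **93**(1985), 633-639.

[21] R.T. Rockafellar, *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc., **149**(1970), 75-88.

[22] B.N. Sadovskii, *A fixed-point principle*, Funct. Anal. Appl., **1**(1967), 151-153.

[23] E. Zeidler, *Nonlinear Functional Analysis and Its Applications II/B: Nonlinear Monotone Operators*, Springer, New York, 1990.
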